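# When Simple Policies Are Optimal for Discounted-Cost Cash Management with Markov-Modulated Demand

Claude

*Autonomous unpublished manuscript*

We study discounted-cost cash management with fixed and proportional transactions costs when the drift and variance of a Wiener demand depend on an observed finite Markov chain of regimes. The holding-penalty cost is convex and steep enough to justify transactions in both directions. Call a regime a *hub* if the chain, on leaving it, cannot enter two other regimes in succession. We prove that some optimal policy has the simple $(d,D,U,u)$ form in every hub. This holds when the costs and the discount rate are the same in all regimes, and under two stated conditions when they are not. The hub condition is exact: for every transition graph and every regime that is not a hub, there is a driftless model with regime-independent linear costs in which no optimal policy is simple in that regime. Thus, with regime-independent costs and discounting, simple policies are always optimal for two regimes and can fail for three. We also treat two regimes with unrelated fixed costs, and symmetric driftless models with any number of regimes.

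---

CONSTANTINIDES AND RICHARD [6] proved that a simple policy is optimal for cash management when demand is a Wiener process with constant drift and variance and the holding and penalty costs are linear. Such a policy raises the cash level to $D$ when it is at or below $d$, lowers it to $U$ when it is at or above $u$, and otherwise leaves it alone. In discrete time the corresponding statement is false (Neave [14]; see also Chen and Simchi-Levi [5]). We ask how much of the theorem survives when the demand parameters change at random, as they do over a business cycle.

For constant parameters the theory is well developed. Harrison, Sellke and Taylor [10] treat a non-negative balance, Baccarin [2] quadratic costs, and Dai and Yao [7] convex costs subject to smoothness and growth conditions. Lakner and Reed [13] give a verification theorem for Lévy demand and solve a case with exponential jumps. These papers construct a candidate value function from explicit solutions of an equation and then fit the four parameters.

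Less is known about the form of the optimal policy when the parameters switch. Sethi and Cheng [17] obtain regime-dependent $(s,S)$ policies in discrete time, with control in one direction. Jiang and Pistorius [11] and Cadenillas, Lakner and Pinedo [4] control a Markov-modulated Wiener process without fixed costs. Alvarez and Sillanpää [1] give conditions for one-sided thresholds when there is a single switch. Korn, Melnyk and Seifried [12] construct value functions and optimal policies for general impulse control with regime switching. We know of no earlier result that determines when the two-sided policy is simple in this setting.

We show that the answer is a property of the transition graph. Suppose that the costs and the discount rate do not depend on the regime, and that the convex holding-penalty cost satisfies the steepness condition of [6, 7]. Then an optimal policy is simple in every hub, whatever the drifts, variances and switching rates. In any other regime it can fail to be simple, even if only the variance switches. With one regime we recover the main theorem of [6] and the optimality theorem of [7]. The existence of an optimal policy is a result of known type, which we prove for completeness. The new part is the form of the policy, which we obtain by comparing marginal values across regimes, without solving the free boundary equations.

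Section 1 describes the model, and Section 2 proves the main theorem. Section 3 gives further results for two regimes and for symmetric models. Section 4 proves that the hub condition cannot be weakened.

## 1. MODEL FORMULATION

The regime $I(t)$ is a right-continuous Markov chain on $\{1,\dots,N\}$ that jumps from $i$ to $j$ at rate $q_{ij}\ge0$. We put $q_{ii}=0$. Let $w$ be an independent standard Wiener process. In regime $i$ the demand has drift $\mu_i$ and variance rate $\sigma_i^2>0$, the discount rate is $\beta_i>0$, and the holding-penalty cost rate is a convex function $C_i:\mathbb R\to[0,\infty)$. A transaction of size $\xi\neq0$ costs

$$B_i(\xi)=\begin{cases}K_i^++k_i^+\xi,&\xi>0,\\ K_i^--k_i^-\xi,&\xi<0,\end{cases}\qquad K_i^\pm,\ k_i^\pm>0 .$$

The manager observes $I$ and $w$. A policy $\pi$ specifies, for each initial state, stopping times $\tau_1\le\tau_2\le\cdots$ and amounts $\xi_n$ known at time $\tau_n$. Only finitely many $\tau_n$ may fall in a bounded interval. The cash level is

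$$x(t)=x-\int_0^t\mu_{I(s)}\,ds-\int_0^t\sigma_{I(s)}\,dw(s)+\sum_{\tau_n\le t}\xi_n .$$

With $\Lambda(t)=\exp(-\int_0^t\beta_{I(s)}ds)$, the cost from the initial state $(x,i)$ is

$$J_{x,i}(\pi)=E\Big\{\int_0^\infty\Lambda(t)C_{I(t)}(x(t))\,dt+\sum_n\Lambda(\tau_n)B_{I(\tau_n)}(\xi_n)\Big\}.$$

A policy is *optimal* if it minimizes this cost for every initial state. It is *simple in regime $i$* if there are numbers $d_i<D_i\le U_i<u_i$ such that, whenever the regime is $i$, the level $x$ is at once replaced by

$$y_i(x)=\begin{cases}D_i,&x\le d_i,\\ x,&d_i<x<u_i,\\ U_i,&u_i\le x.\end{cases}$$

Regime $i$ is a *hub* if $q_{ij}q_{jl}=0$ for all $j$ and all $l\ne i$. For example, a normal regime is a hub if it is interrupted by any number of exceptional regimes, each of which either returns to normal or lasts forever. All regimes are hubs exactly when no path of the chain can visit three different regimes.

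We now state the conditions on the costs. Let $\rho_i=\beta_i+\sum_jq_{ij}$. For a vector $a=(a_i)$ put

$$\bar a_i=\rho_ia_i-\sum_jq_{ij}a_j=\beta_ia_i+\sum_jq_{ij}(a_i-a_j).$$

This is the expected saving per unit time from postponing the charge $a$. Define the convex functions

$$c_i^-(x)=C_i(x)-\bar k_i^-x,\qquad c_i^+(x)=C_i(x)+\bar k_i^+x .$$

**(C1)** Each $c_i^\pm(x)$ tends to $\infty$ as $|x|\to\infty$.

**(C2)** The functions $c_1^-,\dots,c_N^-$ have a common minimizer, and so do $c_1^+,\dots,c_N^+$.

**(C3)** For every $i$, $\bar K_i^+>0$, $\bar K_i^->0$ and $\bar k_i^++\bar k_i^-\ge0$.

If the costs and the discount rate do not depend on the regime, (C3) is automatic and (C2) follows from (C1). If moreover $C(x)=\max[hx,-px]$, then (C1) reads $h>\beta k^-$, $p>\beta k^+$, which is the hypothesis of [6]. For regime-dependent costs $C_i(x)=\max[h_ix,-p_ix]$, (C1) again implies (C2), the common minimizer being $0$.

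The reflection $x\to-x$ exchanges the superscripts $+$ and $-$ and preserves each of (C1)–(C3). We therefore argue for downward transactions and obtain the upward statements by reflection.

## 2. EXISTENCE AND FORM OF THE OPTIMAL POLICY

For a vector of functions $v=(v_i)$ write

$$(Lv)_i=\tfrac12\sigma_i^2v_i''-\mu_iv_i'-\rho_iv_i+\sum_jq_{ij}v_j .$$

The manager may always transact and may always wait. One therefore expects the value function to satisfy the inequalities of Bensoussan and Lions [3],

$$v_i(x)\le B_i(y-x)+v_i(y),\qquad y\ne x,\tag{1}$$

$$(Lv)_i+C_i\ge0.\tag{2}$$

Call $v$ *regular* if each $v_i$ has a bounded, Lipschitz derivative. Our first lemma is the usual verification argument (compare Richard [15]).

**LEMMA 1.** *Let $v$ be regular, and let it satisfy (1) everywhere and (2) almost everywhere. Then $v_i(x)\le J_{x,i}(\pi)$ for every $\pi$. If $\pi$ has finite cost or keeps the cash level bounded, then*

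$$\begin{aligned}J_{x,i}(\pi)-v_i(x)={}&E\int_0^\infty\Lambda(t)\,(Lv+C)_{I(t)}(x(t))\,dt\\&+E\sum_n\Lambda(\tau_n)\big[B_{I(\tau_n)}(\xi_n)+v_{I(\tau_n)}(x_n+\xi_n)-v_{I(\tau_n)}(x_n)\big],\end{aligned}\tag{3}$$

*where $x_n$ is the level just before the $n$th transaction.*

*Proof.* Since $\sigma_i>0$, the cash level spends no time in a set of Lebesgue measure zero. Both terms on the right of (3) are therefore non-negative, and it suffices to prove (3).

If the cost is finite, then $\sum_n\Lambda(\tau_n)|\xi_n|$ is integrable. This sum dominates $\Lambda(t)\sum_{\tau_n\le t}|\xi_n|$, which tends to zero by dominated convergence. Hence in both cases of the lemma $E\Lambda(t)|x(t)|$ is bounded and tends to zero.

Apply Itô's formula, which is valid for regular functions, to $\Lambda(t)v_{I(t)}(x(t))$. The integral with respect to $w$ has a bounded integrand. The integrals with respect to the compensated jumps of $I$ have integrands of order $\Lambda(t)(1+|x(t-)|)$. All of them thus have mean zero. Add the cost incurred up to time $t$, take expectations, and let $t\to\infty$. Monotone convergence gives (3). ∎

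For a given $V$ define

$$Q_i^+V(x)=K_i^++\inf_{y\ge x}[k_i^+(y-x)+V_i(y)],\qquad Q_i^-V(x)=K_i^-+\inf_{y\le x}[k_i^-(x-y)+V_i(y)].$$

Let $A_i^\pm=\{x:V_i(x)=Q_i^\pm V(x)\}$, and let the continuation region $H_i$ be the complement of $A_i^+\cup A_i^-$. A *target* of $x\in A_i^\pm$ is a point $y$ that attains the corresponding infimum.

**LEMMA 2.** *Suppose (C1) holds. The value function $V_i(x)=\inf_\pi J_{x,i}(\pi)$ is regular and satisfies (1) and (2). Moreover:*

*(a) $H_i$ is open, $V_i$ is twice continuously differentiable on $H_i$, and (2) is an equality there.*

*(b) $A_i^+$ and $A_i^-$ are closed, with $V_i'=-k_i^+$ on $A_i^+$ and $V_i'=k_i^-$ on $A_i^-$. For all large $x$ we have $x\in A_i^-$ and $-x\in A_i^+$.*

*(c) Every $x\in A_i^\pm$ has a target. Each target $y$ lies in $H_i$ and satisfies $V_i'(y)=V_i'(x)$.*

*(d) It is optimal to wait in $H_i$ and otherwise to move to a target, for any Borel choice of targets.*

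The proof is in the appendix.

We now study the shape of $A_i^-$. Write $c_i=c_i^-$ and $K_i=K_i^-$, and put

$$F_i(x)=V_i(x)-k_i^-x,\qquad g_i=F_i',\qquad f_i=c_i-\mu_ik_i^-+\sum_jq_{ij}F_j .$$

Then $g_i=0$ on $A_i^-$ and $g_i=-k_i^+-k_i^-$ on $A_i^+$. Inequality (2) becomes

$$\tfrac12\sigma_i^2g_i'-\mu_ig_i\ge\rho_iF_i-f_i\quad\text{a.e., with equality on }H_i,\tag{4}$$

and (1) gives

$$F_i(x)-F_i(y)\le K_i,\qquad y\le x.\tag{5}$$

Equality holds in (5) exactly when $x\in A_i^-$ and $y$ is a target of $x$. We denote one-sided derivatives by $c_i'(x\pm)$.

**LEMMA 3.** *Suppose (C1) holds.*

*(a) If $g_i(x)<0$ and $x$ minimizes $g_i$ over $[x',\infty)$ for some $x'<x$, then*

$$c_i'(x+)+\sum_jq_{ij}g_j(x)\le\rho_ig_i(x).\tag{6}$$

*(b) If $g_i$ has a positive local maximum at $x$, then*

$$c_i'(x-)+\sum_jq_{ij}g_j(x)\ge\rho_ig_i(x).\tag{7}$$

*(c) If $u\in A_i^-$ has target $U$, then*

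$$c_i(u)-c_i(U)+\sum_jq_{ij}\,[F_j(u)-F_j(U)-K_j]\ge\bar K_i.\tag{8}$$

*(d) If (C3) holds and $z$ minimizes $c_i$, then $A_i^+\subset(-\infty,z)$ and $A_i^-\subset(z,\infty)$.*

*Proof.* On $H_i$ we may differentiate (4) from either side:

$$\tfrac12\sigma_i^2g_i''(x\pm)-\mu_ig_i'(x)=\rho_ig_i(x)-c_i'(x\pm)-\sum_jq_{ij}g_j(x).\tag{9}$$

In (a), $x\notin A_i^-$ because $g_i(x)\ne0$. If $x\in A_i^+$ with target $y>x$, then $\int_x^y(g_i(s)-g_i(x))\,ds=-K_i^+<0$, contrary to minimality. Thus $x\in H_i$, $g_i'(x)=0$ and $g_i''(x+)\ge0$, and (9) gives (6).

In (b), $x\in H_i$ because $g_i\le0$ outside $H_i$. Then $g_i'(x)=0$ and $g_i''(x-)\le0$, which gives (7).

In (c), $F_i$ has a local minimum at $U\in H_i$, so (4) gives $f_i(U)\le\rho_iF_i(U)$. Also $f_i(u)\ge\rho_iF_i(u)$. Otherwise (4) and $g_i(u)=0$ would make $g_i'>0$ almost everywhere near $u$. Then $F_i>F_i(u)=K_i+F_i(U)$ just to the right of $u$, contrary to (5). Hence $f_i(u)-f_i(U)\ge\rho_iK_i$, which is (8).

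For (d), inequalities (5) and (8) give $c_i(u)>c_i(U)$. Since $U<u$ and $c_i$ is convex, $u>z$. By reflection, a point $d\in A_i^+$ with target $D>d$ satisfies $c_i^+(d)>c_i^+(D)$. By (C3), $c_i-c_i^+$ is non-increasing. Therefore $c_i(d)>c_i(D)$, and so $d<z$. ∎

**LEMMA 4.** *Suppose (C1) holds, and that in both the model and its reflection*

$$g_i\ge0\ \text{ on }[u,\infty)\quad\text{for every }u\in A_i^-.\tag{10}$$

*Then the targets in regime $i$ can be chosen so that the policy of Lemma 2 is simple in that regime, with $D_i<U_i$.*

*Proof.* Let $u_i=\min A_i^-$, with target $U_i$. For $x\ge u_i$, (10) gives $F_i(x)\ge K_i+F_i(U_i)$. By (5), $x\in A_i^-$ with target $U_i$. Thus $A_i^-=[u_i,\infty)$, and $U_i$ minimizes $V_i(y)-k_i^-y$ over $\mathbb R$.

By reflection, $A_i^+=(-\infty,d_i]$, with a common target $D_i$ that minimizes $V_i(y)+k_i^+y$. Adding the two minimizing inequalities gives $D_i\le U_i$. Both points lie in $H_i=(d_i,u_i)$, and they differ because $V_i'(D_i)\ne V_i'(U_i)$. ∎

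We can now prove the main theorem.

**THEOREM 1.** *Suppose (C1)–(C3) hold. Then there exists an optimal policy that is simple in every hub. In particular, if no path of the chain can visit three different regimes, this policy is simple in all regimes.*

*Proof.* Let $i$ be a hub. It suffices to prove (10). Let $u\in A_i^-$ have target $U$, and suppose that $g_i$ is negative somewhere on $[u,\infty)$. Since $g_i$ vanishes at $u$ and for large $x$, it attains its minimum $-\eta<0$ over $[u,\infty)$ at a point $b>u$. By (6),

$$c_i'(b+)+\sum_jq_{ij}\,[g_j(b)+\eta]\le-\beta_i\eta<0.\tag{11}$$

We shall compare (11) with (8) term by term.

Let $z$ be a common minimizer of the $c_j$, and put $y=\max(U,z)$ and $\ell=u-y$. By Lemma 3(d), $\ell>0$. Convexity gives

$$c_i(u)-c_i(U)\le c_i(u)-c_i(y)\le\ell\,c_i'(b+).\tag{12}$$

We claim that, for every $j$ with $q_{ij}>0$,

$$F_j(u)-F_j(U)-K_j\le\ell\,[g_j(b)+\eta].\tag{13}$$

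If $g_j(b)\ge-\eta$, this follows from (5). Suppose then that $g_j(b)<-\eta$. Because $i$ is a hub, regime $j$ can lead only to $i$, so

$$f_j=c_j-\mu_jk_j^-+q_{ji}F_i .$$

We first look to the right of $u$. The minimum of $g_j$ over $[u,\infty)$ is attained and is less than $-\eta$. If it were attained at some $x>u$, then $c_j'(x+)\ge0$ since $x>z$, and (6) would give

$$-q_{ji}\eta\le c_j'(x+)+q_{ji}g_i(x)\le\rho_jg_j(x)<-\rho_j\eta .$$

This is impossible, so the minimum is attained at $u$. Since $u>z$ and $g_j(u)\neq0$, Lemma 3(d) shows that $u\in H_j$. Consequently

$$g_j(u)\le g_j(b)<0,\qquad g_j'(u)\ge0.\tag{14}$$

We next look to the left of $u$. Let $a$ be the smallest point of $[y,u]$ such that $g_j<0$ on $(a,u]$. Then $a<u$, and $(a,u]\subset H_j$ by Lemma 3(d). For $x\in(a,u]$ we have $F_j(x)\ge F_j(u)$. We also have $c_j(x)\le c_j(u)$ because $x\ge z$, and $F_i(x)\le K_i+F_i(U)=F_i(u)$ because $x\ge U$. Hence $f_j(x)\le f_j(u)$. By (4) and (14),

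$$\begin{aligned}\tfrac12\sigma_j^2g_j'(x)-\mu_jg_j(x)&=\rho_jF_j(x)-f_j(x)\ \ge\ \rho_jF_j(u)-f_j(u)\\&=\tfrac12\sigma_j^2g_j'(u)-\mu_jg_j(u)\ \ge\ -\mu_jg_j(u).\end{aligned}$$

Thus $\exp(-2\mu_jx/\sigma_j^2)\,[g_j(x)-g_j(u)]$ is non-decreasing on $(a,u]$. It vanishes at $u$, so $g_j\le g_j(u)<0$ on $[a,u]$. The minimality of $a$ now forces $a=y$. Therefore

$$F_j(u)-F_j(y)\le\ell g_j(u)\le\ell g_j(b).$$

Adding $F_j(y)-F_j(U)\le K_j$ proves (13).

Finally, (8), (12), (13) and (11) give

$$0<\bar K_i\le\ell\Big\{c_i'(b+)+\sum_jq_{ij}[g_j(b)+\eta]\Big\}<0 .$$

This contradiction proves (10). ∎

In every hub, the parameters therefore solve the boundary conditions familiar from [6]:

$$V_i'(d_i)=V_i'(D_i)=-k_i^+,\qquad V_i(d_i)=V_i(D_i)+B_i(D_i-d_i),$$

$$V_i'(u_i)=V_i'(U_i)=k_i^-,\qquad V_i(u_i)=V_i(U_i)+B_i(U_i-u_i).$$

## 3. FORM OF THE OPTIMAL POLICY IN TWO SPECIAL CASES

The restriction on the fixed costs in (C3) is a continuous-time counterpart of a condition of Sethi and Cheng [17]. When switching is fast, it allows the fixed costs to differ only slightly between regimes. With two regimes it can be removed.

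**THEOREM 2.** *Suppose $N=2$ and (C1) and (C2) hold. Then, for arbitrary positive fixed costs $K_1^\pm,K_2^\pm$, there exists an optimal policy that is simple in both regimes.*

*Proof.* Let $z$ minimize both $c_1$ and $c_2$, and put $M=\max(0,g_1,g_2)$ and $m=\min(0,g_1,g_2)$.

The function $M$ is non-decreasing on $(-\infty,z]$. Otherwise, for some $x\le z$, the maximum of $g_j(s)$ over $j$ and $s\le x$ is positive and is attained with $s<x$. Then (7) gives $c_j'(s-)\ge\beta_jg_j(s)>0$, which is impossible for $s<z$.

Likewise $m$ is non-decreasing on $[z,\infty)$. Otherwise, for some $x\ge z$, the minimum of $g_j(s)$ over $j$ and $s\ge x$ is negative and is attained with $s>x$. Then (6) gives $c_j'(s+)\le\beta_jg_j(s)<0$, which is impossible for $s>z$.

Suppose that $g_1(a_0)>0>g_1(b_0)$ for some $a_0<b_0$. Maximize $g_1(a)-g_1(b)$ over

$$\{(a,b):\ a\le b,\ g_1(a)\ge g_1(a_0),\ g_1(b)\le g_1(b_0)\},$$

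a set that is compact by Lemma 2(b). At the maximum, $a<b$, the point $a$ maximizes $g_1$ over $(-\infty,b]$, and $b$ minimizes $g_1$ over $[a,\infty)$. Lemma 3 gives

$$c_1'(a-)+q_{12}g_2(a)\ge\rho_1g_1(a)>0>\rho_1g_1(b)\ge c_1'(b+)+q_{12}g_2(b).\tag{15}$$

Since $c_1$ is convex, it follows that $q_{12}>0$ and $g_2(a)>g_2(b)$.

Let $y$ be the point of $[a,b]$ nearest to $z$. If $y>a$, then $a<y\le z$ and $c_1'(a-)\le0$. So (15) gives $g_2(a)>g_1(a)\ge\max(0,g_1(y))$, and $M(y)\ge M(a)$ forces $g_2(y)\ge g_2(a)$. This last inequality is trivial if $y=a$.

If $y<b$, then $z\le y<b$ and $c_1'(b+)\ge0$. So (15) gives $g_2(b)<g_1(b)\le\min(0,g_1(y))$, and $m(y)\le m(b)$ forces $g_2(y)\le g_2(b)$. This is trivial if $y=b$. We obtain $g_2(a)\le g_2(b)$, a contradiction.

Thus $g_1$ is never negative to the right of a point where it is positive. If $u\in A_1^-$ has target $U$, then $\int_U^ug_1=K_1>0$, so (10) holds. The same argument applies to regime 2 and to the reflected model, and Lemma 4 completes the proof. ∎

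With linear holding and penalty costs, Theorem 2 allows every parameter of the model of [6] to switch between two values, subject only to (C1).

Under symmetry, the restriction on the transition graph can be removed instead. The proof establishes Scarf's $K$-convexity [16] on a half-line.

**THEOREM 3.** *Suppose (C1) holds and, for every $i$, $\mu_i=0$, $C_i$ is even, $k_i^+=k_i^-$, $K_i^+=K_i^-$ and $\bar K_i^-\ge0$. Then, for any $N$ and any rates $q_{ij}$, there exists an optimal policy that is simple in all regimes.*

*Proof.* Each $V_i$ is even, so $V_i'(0)=0$. Suppose the minimum of $V_i'(x)$ over $i$ and $x\ge0$ were negative. It would be attained with $x>0$, and (6) would give $C_i'(x+)\le\beta_iV_i'(x)<0$, which is false. Hence $V_i'\ge0$ on $[0,\infty)$ and $V_i'\le0$ on $(-\infty,0]$. It follows that $A_i^+\subset(-\infty,0)$, and that the points of $A_i^-$ and their targets are positive.

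We claim that

$$\Phi_i(y,x)\equiv F_i(x)-F_i(y)-K_i-(x-y)g_i(x)\le0,\qquad0\le y\le x.\tag{16}$$

By (5), $\Phi_i(y,x)>0$ requires $y<x$ and $g_i(x)<0$, which puts $x$ in the bounded set $H_i$. If (16) fails, $\Phi$ therefore attains a positive maximum at some $(i,y,x)$. If $y\in A_i^-$, replacing $y$ by its target would increase $\Phi_i$. So $y\in H_i$.

Maximality in $x$ gives $g_i'(x)=0$. Put $\theta(t)=\Phi_i(y+t,x+t)$ for $t\ge0$. Then $\theta'(0)=V_i'(x)-V_i'(y)$. This is zero if $y>0$, by maximality in $y$, and it is non-negative if $y=0$. From (4), (9) and the convexity of $c_i$,

$$\begin{aligned}\tfrac12\sigma_i^2\theta''(0+)&=\rho_i(\Phi_i+K_i)-\sum_jq_{ij}(\Phi_j+K_j)-[c_i(x)-c_i(y)-(x-y)c_i'(x+)]\\&\ge\beta_i\Phi_i+\bar K_i>0,\end{aligned}$$

where each $\Phi_j$ is evaluated at $(y,x)$. Thus $\theta(t)>\theta(0)$ for small $t>0$. This contradiction proves (16).

Now let $u\in A_i^-$ have target $U$. For $x\ge u$, the function $[F_i(x)-F_i(u)]/(x-U)$ has derivative $-\Phi_i(U,x)/(x-U)^2\ge0$. Hence $F_i(x)\ge F_i(u)$, and (5) gives equality. So (10) holds and Lemma 4 applies. ∎

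## 4. FAILURE OF SIMPLE POLICIES OUTSIDE THE HUBS

We now prove the converse of Theorem 1. The example uses the cost structure of [6], and only the variance depends on the regime.

**THEOREM 4.** *Let $\Gamma$ be a directed graph without loops on $\{1,\dots,N\}$ that contains the arcs $1\to2$ and $2\to3$. Let $\mu_i=0$, $\beta_i=1$ and $C_i(x)=C(x)=\max[100x,-x]$ for all $i$. There are variances $\sigma_i^2>0$, rates $q_{ij}$ that are positive exactly on the arcs of $\Gamma$, and regime-independent costs $K^\pm,k^\pm>0$, such that (C1)–(C3) hold and no optimal policy is simple in regime 1.*

*Proof.* Regime 1 will be calm, regime 2 a short burst of high variance, and regime 3 ordinary. We take $k^+=k^-=\varepsilon\in(0,0.1]$ and show that every sufficiently small $\varepsilon$ works. Conditions (C1)–(C3) then hold, with common minimizer $0$.

*Step 1: the ordinary regime.* For $0\le\varepsilon\le0.1$ let

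$$\gamma(x)=\cosh(x+1)-1-\varepsilon e^{x+1},\qquad-1\le x\le0 .$$

Here $\gamma''=\gamma+1>0$ and $\gamma(-1)=\gamma'(-1)=-\varepsilon$. Also $\varepsilon<\gamma(0)<0.55$ and $0<\gamma'(0)<1.18$. Continue $\gamma$ to the right by

$$\gamma(x)=100-(100-\gamma(0))\cosh x+\gamma'(0)\sinh x .$$

There $\gamma''=\gamma-100\le-98$, so $\gamma(x)\le0.55+1.18x-49x^2<0.6$. Hence $\gamma$ falls to $\varepsilon$ at a unique point $u^*\in(0,0.13)$, with negative slope. Set $\gamma=\varepsilon$ to the right of $u^*$ and $\gamma=-\varepsilon$ to the left of $-1$.

For $\varepsilon>0$ there are points $-1<D^*<U^*<0$ such that $\gamma<-\varepsilon$ exactly on $(-1,D^*)$ and $\gamma>\varepsilon$ exactly on $(U^*,u^*)$. Define

$$K^+=\int_{-1}^{D^*}(-\varepsilon-\gamma),\qquad K^-=\int_{U^*}^{u^*}(\gamma-\varepsilon),\qquad v(x)=1-\varepsilon+\int_{-1}^x\gamma .$$

The function $v$ is regular and satisfies (1), with equality for the transactions of the simple policy $(-1,D^*,U^*,u^*)$. The expression $v''-v+C$ vanishes on $(-1,u^*)$. It equals $\varepsilon+(1-\varepsilon)(-1-x)>0$ for $x<-1$, and $-\gamma'(u^*-)+(100-\varepsilon)(x-u^*)>0$ for $x>u^*$. By Lemma 1, $v$ is the value function of a single regime with $\sigma^2/2=1$.

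Write $\gamma_0$ and $v_0$ for the functions obtained with $\varepsilon=0$. As $\varepsilon\to0$, $\gamma\to\gamma_0$ uniformly, $K^+\to0$, and $K^-\to K_0\equiv\int\gamma_0>0$.

*Step 2: the rate of leaving regime 1.* Let $R\phi(x)=\frac12\int e^{-|x-s|}\phi(s)\,ds$, so that $R\phi-(R\phi)''=\phi$. Put $\psi=Rv_0$. Then $\psi'=R\gamma_0>0$, and

$$2\psi''(0)=\int_0^\infty e^{-s}\gamma_0(s)\,ds-\int_{-1}^0e^s\gamma_0(s)\,ds<0.078-\tfrac14(e-4+5/e)<0,$$

since the subtracted number exceeds $0.139$. So there is $x_1<0$ with $[\psi(0)-\psi(x_1)]/|x_1|>\psi'(0)$. Fix $q>0$ such that $1/q$ lies strictly between these two numbers, and put $\Psi=(C+q\psi)/(1+q)$. Then

$$\Psi(x_1)<\Psi(0),\qquad\Psi\text{ is strictly decreasing on some interval }(x_2,0).\tag{17}$$

*Step 3: the model.* Take

$$q_{12}=q,\quad q_{23}=1/\varepsilon-1,\quad\sigma_1^2/2=\varepsilon,\quad\sigma_2^2/2=1/\varepsilon,\quad\sigma_j^2/2=1\ \ (j\ge3).$$

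Let $\hat V$ be the value function when all other rates are zero. Then $\hat V_3=v$, and

$$(1-\varepsilon)Rv\le\hat V_2\le(1-\varepsilon)Rv+\varepsilon RC .$$

The lower bound is Lemma 1, applied in regimes 2 and 3 to the pair $((1-\varepsilon)Rv,\,v)$. For the upper bound, apply $R$ to (2), which reads $\hat V_2-\hat V_2''\le\varepsilon C+(1-\varepsilon)v$.

Now give every other arc of $\Gamma$ the rate $\varepsilon/(N\Theta)$, where $\Theta=K^++K^-+100\max_j\sigma_j$. Let $V$ be the resulting value function. Every component of $V$ and of $\hat V$ lies between $\varepsilon|x|$ and $\varepsilon|x|+\Theta$. The lower bound is Lemma 1 for the functions $\pm\varepsilon x$. The upper bound comes from moving to $0$ and never transacting again.

The new arcs therefore change $LV$ and $L\hat V$ by at most $\varepsilon$. So $\hat V-\varepsilon$ satisfies (1) and (2) in the new model, and $V-\varepsilon$ satisfies them in the old one. Lemma 1 gives $|V_j-\hat V_j|\le\varepsilon$. Hence $V_2\to\psi$ locally uniformly as $\varepsilon\to0$. In regime 1, inequality (2) reads

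$$\varepsilon V_1''-(1+q)V_1+C+qV_2+r\ge0,\qquad|r|\le\varepsilon .\tag{18}$$

*Step 4: the contradiction.* Suppose that, along a sequence $\varepsilon\to0$, some optimal policy is simple in regime 1, with parameters $d_\varepsilon<D_\varepsilon\le U_\varepsilon<u_\varepsilon$. Then both terms on the right of (3), taken with $V$, vanish for every initial state.

The second term shows that $(-\infty,d_\varepsilon]\subset A_1^+$ and that $u_\varepsilon\in A_1^-$ with target $U_\varepsilon$. By Lemma 3(d), $d_\varepsilon<0<u_\varepsilon$. The first term shows that (18) is an equality almost everywhere on $(d_\varepsilon,u_\varepsilon)$, because a Wiener process killed at a constant rate and on leaving that interval has a positive Green density there.

Using the same transactions from two initial levels shows that $V_1$ is Lipschitz with constant $100$. In particular,

$$K^-\le V_1(u_\varepsilon)-V_1(U_\varepsilon)\le100(u_\varepsilon-d_\varepsilon).$$

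Integrating (18) against a fixed smooth density with compact support bounds $V_1(0)\geq 0$ uniformly in $\varepsilon$. Along a subsequence, therefore, $V_1\to\phi$ locally uniformly, $d_\varepsilon\to d\in[-\infty,0]$ and $u_\varepsilon\to u\in[0,\infty]$, with $d<u$.

Since $K^+$ and $k^+$ tend to zero, (1) shows that $\phi$ is non-decreasing. Since $V_1'=-\varepsilon$ to the left of $d_\varepsilon$, $\phi$ is constant on $(-\infty,d]$. Passing to the limit in (18) in the sense of distributions gives $\phi\le\Psi$ everywhere and $\phi=\Psi$ on $(d,u)$.

If $d<0$, then (17) makes $\phi$ strictly decreasing just to the left of $0$, which is impossible. If $d=0$, then

$$\Psi(0)=\phi(0)=\phi(x_1)\le\Psi(x_1),$$

contrary to (17). ∎

The same argument shows that (C2) cannot be omitted from Theorems 1 and 2. Take two regimes. Let the second be absorbing, with the data of Step 1. Let the first have $\sigma_1^2/2=\varepsilon$, holding cost $C(x-1)$, and exit rate $q>2/K_0$, its other data being unchanged. Now $(1+q)\Psi(x)=C(x-1)+qv_0(x)$. This function is strictly decreasing on $(0.13,1)$, and $\Psi(-1)<\Psi(1)$. Step 4, with the point $1$ in place of $0$, shows that for small $\varepsilon$ no optimal policy is simple in the first regime.

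## APPENDIX

*Proof of Lemma 2.* We construct a function $V$ by Perron's method and identify it with the value function at the end. The change of variables in Step 2 is standard in optimal stopping (see Dayanik and Karatzas [8]). For smooth fit in a single regime, see Guo and Wu [9].

*Step 1: construction.* Let $S$ be the set of continuous $v$ that satisfy (1), and satisfy (2) in the sense of distributions. It contains $0$. By (C1), it also contains $(k_i^-x-a)_i$ and $(-k_i^+x-a)_i$ for large $a$.

For $v\in S$, (1) bounds $|v_i(x)-v_i(0)|$ by a fixed multiple of $1+|x|$. Choose $i$ to maximize $v_i(0)$, and integrate (2) against a fixed smooth density with compact support. This bounds $\beta_iv_i(0)$ from above, independently of $v$. Hence there is a constant $a'$ with $v_j(x)\le a'(1+|x|)$ for all $j$ and all $v\in S$. The function $V_i=\sup_{v\in S}v_i$ is therefore finite and non-negative, and it satisfies (1).

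*Step 2: $V$ belongs to $S$.* Fix $i$, and let $\lambda_1>0>\lambda_2$ be the roots of $\frac12\sigma_i^2\lambda^2-\mu_i\lambda-\rho_i=0$. For continuous $f$, let $P$ be a classical solution of $\frac12\sigma_i^2P''-\mu_iP'-\rho_iP+f=0$. For continuous $\phi$ define

$$T\phi(s)=e^{-\lambda_2x}[\phi(x)-P(x)],\qquad s=e^{(\lambda_1-\lambda_2)x}.$$

The distribution $\frac12\sigma_i^2\phi''-\mu_i\phi'-\rho_i\phi+f$ is a smooth positive multiple of $(T\phi)''$. So it is non-negative exactly when $T\phi$ is convex, and it vanishes on an interval exactly when $T\phi$ is affine there.

First take $f=C_i+a'(1+|x|)\sum_jq_{ij}$. Every $Tv_i$ with $v\in S$ is convex, hence so is their supremum $TV_i$. Thus every $V_i$ is continuous. We may now repeat the argument with $f=C_i+\sum_jq_{ij}V_j$, which shows that $V\in S$. From here on, $T$ refers to this second $f$.

*Step 3: the equation and smooth fit.* Since $V\ge0$ and $k_i^\pm>0$, the infima in $Q_i^\pm V$ are attained and are continuous in $x$. Hence $A_i^\pm$ is closed and $H_i$ is open.

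On a short interval around a point of $H_i$, replace $TV_i$ by its chord. This does not decrease $V_i$, and it preserves (2) in every regime. If the interval is short enough, the new function stays below $Q_i^\pm V$ there, so (1) is preserved too. By the maximality of $V$, the replacement changes nothing. Thus $TV_i$ is locally affine on $H_i$, which proves (a).

Let $x\in A_i^-$ have target $y$. Then $y<x$ because $K_i^->0$, and (1) gives $V_i(x')\le V_i(x)+k_i^-(x'-x)$ for $x'>y$. A convex function touched from above by a smooth function is differentiable at the point of contact. Applied to $TV_i$, this shows that $V_i'(x)$ exists and equals $k_i^-$. Similarly $V_i'=-k_i^+$ on $A_i^+$, so the two sets are disjoint. A differentiable convex function is continuously differentiable, so $V_i'$ is continuous.

The target $y$ minimizes $V_i(s)-k_i^-s$ over $s\le x$. Hence

$$V_i'(y)=k_i^-,\qquad Q_i^-V(y)-V_i(y)=K_i^-.\tag{A1}$$

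The first equation excludes $y$ from $A_i^+$, and the second excludes it from $A_i^-$. With the reflected statement, this proves (c).

*Step 4: $H_i$ is bounded.* Use the notation of (4), and put $\kappa=k_i^++k_i^-$. By Step 1 and (5), every $F_j$ is bounded on $[0,\infty)$. So (C1) gives $\rho_iF_i-f_i\to-\infty$ as $x\to\infty$. Choose $x_0$ such that

$$\tfrac12\sigma_i^2g_i'-\mu_ig_i<-|\mu_i|\kappa\quad\text{on }H_i\cap[x_0,\infty).\tag{A2}$$

At a target of either kind, $g_i\in\{0,-\kappa\}$ and $g_i'\ge0$. All targets therefore lie below $x_0$, and hence so does $A_i^+$.

No bounded component of $H_i$ has both endpoints in $[x_0,\infty)$. Indeed, $g_i$ would vanish at both endpoints, while (A2) makes $\exp(-2\mu_ix/\sigma_i^2)g_i$ strictly decreasing between them. Nor does $H_i$ contain a right half-line. Integrating (4) along one would give $\frac12\sigma_i^2g_i-\mu_iF_i\to-\infty$, which is incompatible with bounded $F_i$. Thus $A_i^-$ contains all large $x$, and reflection completes the proof of (b).

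*Step 5: regularity.* By (b), $V_i'$ is bounded. Since $H_i$ is bounded, the equation in (a) gives $|V_i''|\le a''$ on $H_i$ for some constant $a''$. The sets $A_i^+$ and $A_i^-$ are a positive distance apart, so a short interval $[x,y]$ meets at most one of them. If it meets one, $V_i'$ takes the same value at the first and last points of the intersection. In all cases $|V_i'(y)-V_i'(x)|\le a''(y-x)$. Thus $V$ is regular.

*Step 6: optimality.* A Borel choice of targets exists; for example, take the nearest one. Equations (A1) and their reflections define closed subsets of the bounded open set $H_i$. All targets are therefore at distance at least some $\delta>0$ from $A_i^+\cup A_i^-$.

Under the policy in (d), between two successive transactions either the regime changes or the cumulative demand moves by at least $\delta$. Only finitely many transactions thus occur in a bounded time interval. The cash level stays bounded, and both terms on the right of (3) vanish. By Lemma 1, this policy has cost $V$ and no policy costs less. Hence $V$ is the value function, and (d) holds. ∎
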